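# A Short Proof of the Convergence Guarantee for Geometric Median Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Median (GM) Matching summarizes a corrupted dataset by herding toward an approximate geometric median. Acharya, Sanghavi, Dimakis and Dhillon (2025) state that the mean of $k$ selected points approaches a neighborhood of the clean mean at rate $O(1/k)$. Their argument places the median in the relative interior of the convex hull of the data, which can fail. We give a self-contained proof, about a page long, that needs no information about the median's position in the hull. One inequality bounds the radius of the neighborhood and lowers the variance coefficient from 8 to 2. One non-increasing potential gives the rate. For the ball of the explicit radius in the original theorem, when that radius is positive, even the potential is unnecessary and the constant is dimension-free.

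## 1 Introduction

Training on a small summary of a dataset saves computation, provided the summary reflects the clean data. Matching the empirical mean does not ensure this, because outliers can move that mean. GM Matching [1] matches an approximate geometric median instead. Its main guarantee [1, Theorem 1] has two parts: the median lies at a controlled distance $\delta$ from the clean mean, and the selected mean lies within $\delta+O(1/k)$ of the clean mean.

### 1.1 Brevity vs Generality

The proof in [1] uses the familiar short analysis of herding, which needs a ball around the target inside the convex hull of the data. An exact median can be a vertex of that hull, and an approximate median can lie outside it (Section 4.1). That argument therefore proves only a special case of the theorem.

The general case can be deduced from the perceptron cycling theorem [5]. However, citing that theorem moves the difficulty into a much longer proof. Our aim is an argument that is both short and complete.

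### 1.2 Overview of the Approach

For the radius, we sum the clean residuals *before* taking norms. For the rate, we track the accumulated matching error $u$ through

$$V(u)=\max_L\big\{\operatorname{dist}(u,L)^2+c_L^2\big\}.$$

Here $L$ ranges over the subspaces spanned by possible updates, and $c_L$ grows geometrically with $\dim L$. Comparing the maximizing subspace with just two others shows that no update increases $V$.

### 1.3 Contributions

- We prove the full theorem for every approximate median, initialization and tie-breaking rule. The tools are the triangle inequality, Cauchy–Schwarz, Pythagoras and nearest-point projection. No faces, relative interiors or induction on dimension are needed.
- We improve the radius bound, with a shorter calculation.
- For the explicit radius in [1], when positive, we give a still shorter argument whose constant has no dependence on the dimension or on the shape of the hull.

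## 2 Related Work

**Robust mean estimation.** Controlling outliers in the median objective by the triangle inequality is standard [12, 13], and is also done in [1]. We combine it with the classical Jensen argument that a median lies within one standard deviation of the mean. See [9, Proposition 11] for the uncorrupted vector case.

**Herding.** Herding was introduced by Welling [15]. The interior-point analysis used in [1] is that of Chen, Welling and Smola [8]. Gelfand et al. [10] derived the $O(1/k)$ rate from perceptron cycling. The idea of replacing an infeasible target by its projection also comes from this line of work ([6]; see [7, Section 1.3]). We prove that reduction below and claim no novelty for it.

**Connection to perceptron cycling.** Our Lemma 2 is a form of the theorem of Block and Levin [5]. The closest earlier proof is that of Amaldi and Hauser [3], who obtain explicit bounds from the gauges of intersections of Euclidean cylinders. The sublevel sets of $V$ are also intersections of cylinders. Invariants that add offsets to squared distances from subspaces appear, for a different iteration, in [4, Proposition 18]. Harks [11] treats more general greedy dynamics, including boundary targets, through polarity, face cuts and linear programming duality. The boundedness statement and its underlying geometry are thus known. What we supply is the two-comparison verification that a single explicit potential is monotone.

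## 3 Problem Setup

### 3.1 Corruption Model

We identify each sample with its embedding in a real Hilbert space $\mathcal H$, possibly infinite-dimensional. The dataset is a finite multiset $\mathcal D=\mathcal D_G\sqcup\mathcal D_B$ with $\|x\|\le R$ for all $x\in\mathcal D$. It has $g$ clean points and $b<g$ arbitrary corrupted points. Write

$$\mu=\frac1g\sum_{x\in\mathcal D_G}x,\qquad \sigma^2=\frac1g\sum_{x\in\mathcal D_G}\|x-\mu\|^2 .$$

We will not need the embedding to be characteristic.

### 3.2 Geometric Median Matching

**Definition 1 (Approximate median).** Let $f(z)=\sum_{x\in\mathcal D}\|z-x\|$. A point $m\in\mathcal H$ is an *$\epsilon$-approximate geometric median* if $f(m)\le\inf f+\epsilon$.

Given such an $m$ and any $\theta_0\in\mathcal H$, GM Matching iterates

$$x_{t+1}\in\operatorname*{arg\,max}_{x\in\mathcal D}\langle\theta_t,x\rangle,\qquad \theta_{t+1}=\theta_t+m-x_{t+1}. \tag{1}$$

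The selected mean is $\bar x_k=\frac1k\sum_{t=1}^k x_t$.

These are the conventions of the proof in [1]: accuracy is additive, and a point may be selected repeatedly. Two variants appear elsewhere in that paper.

**Multiplicative accuracy.** If $f(m)\le(1+\epsilon)\inf f$, our results apply with $\epsilon\inf f$ in place of $\epsilon$. This substitution is necessary. Take $\mathcal D_G=\{0,0\}$, $\mathcal D_B=\{2\}$ and $0<\epsilon\le1$. The point $m=2\epsilon$ has $f(m)=(1+\epsilon)\inf f$. Its squared error is $4\epsilon^2$, whereas the bound in [1] would read $2\epsilon^2$.

**Deleting selected points.** The pseudocode in [1] removes each point once it is chosen. Then $k\le n=|\mathcal D|$, and the rate bounds of Theorem 1 below hold trivially with $C=2Rn$. The factor $n$ cannot be removed. For many copies of the preceding dataset, the exact median and $\mu$ are both $0$, while $\bar x_n=2/3$. The substantive convergence statement therefore concerns (1).

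## 4 Warm-Up: Herding toward an Interior Point

Suppose that $\operatorname{conv}\mathcal D$ contains a ball of radius $\kappa>0$ about $m$. The greedy choice gives $\langle\theta_t,x_{t+1}-m\rangle\ge\kappa\|\theta_t\|$, so

$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2-2\kappa\|\theta_t\|+4R^2 .$$

Hence $\theta_t$ is bounded, and $\bar x_k-m=(\theta_0-\theta_k)/k=O(1/k)$. A ball within the affine hull of the data also suffices. This is the argument of [8] followed in [1]. Our proof does not use it.

### 4.1 Failure at the Geometric Median

For $\mathcal D=\{0,0,2\}$, the exact median $0$ is an endpoint of the hull, so no such $\kappa$ exists. Moreover, for $\epsilon>0$ the point $m=-\epsilon/3$ satisfies Definition 1 and lies outside the hull. No averages of data points can converge to it. In general, the correct limit is the point of the hull nearest to $m$.

## 5 Theoretical Guarantee

**Theorem 1.** *Let $m$ be an $\epsilon$-approximate geometric median, let $\delta=\|m-\mu\|$, and let $p$ be the point of $\operatorname{conv}\mathcal D$ nearest to $m$. There is a constant $C$, depending only on $m$ and the set of distinct data points, such that every run of (1) satisfies, for all $k\ge1$,*

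$$\|\bar x_k-p\|\le\frac{2\|\theta_0\|+C}{k},\qquad \|\bar x_k-\mu\|\le\delta+\frac{2\|\theta_0\|+C}{k}. \tag{2}$$

*Moreover,*

$$\delta\le\frac{g\sigma+\epsilon}{g-b},\qquad\text{and hence}\qquad \delta^2\le\frac{2g^2\sigma^2+2\epsilon^2}{(g-b)^2}. \tag{3}$$

This contains [1, Theorem 1], whose bound on $\delta^2$ is

$$\rho^2:=\frac{8g^2\sigma^2+2\epsilon^2}{(g-b)^2}.$$

Whenever $m$ belongs to the hull, $p=m$ and (2) gives convergence to the median itself. Since (3) holds for every dataset, taking expectations gives the version in the appendix of [1].

The discrepancy bound [1, Lemma 1] follows, with 4 in place of its variance coefficient 16.

**Corollary 1.** *With $\alpha=b/g$,*

$$\|\bar x_k-\mu\|^2\le\frac{2(2\|\theta_0\|+C)^2}{k^2}+\frac{4\sigma^2}{(1-\alpha)^2}+\frac{4\epsilon^2}{g^2(1-\alpha)^2}.$$

One may instead ask only for convergence to the ball of radius $\rho$, as in the earlier version [2]. This needs no potential, and the constant is explicit.

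**Proposition 1.** *If $\rho>0$, every run of (1) satisfies, for all $k\ge1$,*

$$\|\bar x_k-\mu\|\le\rho+\frac{2\|\theta_0\|+5R^2/\rho}{k}.$$

Complete proofs are in Appendices A and B.

## 6 Conclusion and Limitations

The guarantee for GM Matching follows from one comparison of objective values and one monotone potential, wherever the approximate median lies. The constant $C$ produced by our proof is exponential in the affine dimension of the data. For a target well inside the hull, the constant from Section 4 can be much smaller. Proposition 1 avoids both geometric constants at the price of the larger radius $\rho$.

# Supplementary Material

## A Proof of Theorem 1

We first prove the radius bound (3), then the rate (2).

### A.1 Distance from the Median to the Clean Mean

**Lemma 1.** $(g-b)\,\delta\le g\sigma+\epsilon$.

*Proof.* Over the clean points, the triangle inequality gives $\sum\|m-x\|\ge\|\sum(m-x)\|=g\delta$, and Cauchy–Schwarz gives $\sum\|\mu-x\|\le g\sigma$. Each corrupted point satisfies $\|m-x\|-\|\mu-x\|\ge-\delta$. Therefore

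$$\epsilon\ge f(m)-f(\mu)\ge g\delta-g\sigma-b\delta. \qquad\square$$

This proves (3).

### A.2 Boundedness of the Accumulated Error

**Lemma 2.** *For every finite $Y\subset\mathcal H$ there is a constant $C$ with the following property. If $u_{t+1}=u_t-y_t$, with $y_t\in Y$ and $\langle u_t,y_t\rangle\ge0$ for all $t$, then $\|u_t\|^2\le\|u_0\|^2+C^2$ for all $t$.*

*Proof.* Rescale so that $\|y\|\le1$ on $Y$. Let $\mathcal L$ be the finite family of subspaces spanned by subsets of $Y$, including $\{0\}$. Choose $\gamma\in(0,1]$ such that $\operatorname{dist}(y,L)\ge\gamma$ whenever $L\in\mathcal L$ and $y\in Y\setminus L$. Put

$$c_L=(3/\gamma)^{\dim L},\qquad C=\max_{L\in\mathcal L}c_L,\qquad V(u)=\max_{L\in\mathcal L}\big\{\operatorname{dist}(u,L)^2+c_L^2\big\}.$$

Since $\|u\|^2\le V(u)\le\|u\|^2+C^2$, it suffices to show that $V(v)\le V(u)$ whenever $v=u-y$ with $y\in Y$ and $\langle u,y\rangle\ge0$.

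Let $L$ attain the maximum in $V(v)$. We show that $\operatorname{dist}(v,L)\le\operatorname{dist}(u,L)$, which gives the claim. If $y\in L$, the two distances are equal. Otherwise, let $P$ be the orthogonal projection onto $L$ and put $z=y-Py$, so that $\|z\|\ge\gamma$.

*Compare $L$ with $\{0\}$.* Maximality gives $\|Pv\|^2=\|v\|^2-\operatorname{dist}(v,L)^2\le c_L^2$. Hence

$$\langle v,z\rangle=\langle u,y\rangle-\|y\|^2-\langle Pv,y\rangle\ge-1-c_L\ge-2c_L. \tag{4}$$

*Compare $L$ with $L'=L+\mathbb Ry$.* Passing from $L$ to $L'$ lowers the squared distance from $v$ by $\langle v,z\rangle^2/\|z\|^2$. Maximality therefore gives

$$\langle v,z\rangle^2\ge\|z\|^2\,(c_{L'}^2-c_L^2)\ge(9-\gamma^2)\,c_L^2>4c_L^2. \tag{5}$$

Together, (4) and (5) force $\langle v,z\rangle>0$. Since $u=v+y$,

$$\operatorname{dist}(u,L)^2=\operatorname{dist}(v,L)^2+2\langle v,z\rangle+\|z\|^2\ge\operatorname{dist}(v,L)^2. \qquad\square$$

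### A.3 Convergence of the Selected Mean

The nearest point $p$ satisfies

$$\langle m-p,\,x-p\rangle\le0\qquad\text{for all }x\in\operatorname{conv}\mathcal D, \tag{6}$$

since otherwise a small move from $p$ toward $x$ would come closer to $m$. Taking $x=\mu$ and expanding $\delta^2=\|(m-p)-(\mu-p)\|^2$ gives $\|p-\mu\|\le\delta$.

Set $u_t=\theta_t-t(m-p)$ and $y_t=x_{t+1}-p$. By (1), $u_{t+1}=u_t-y_t$. Furthermore,

$$\langle u_t,y_t\rangle=\langle\theta_t,\,x_{t+1}-p\rangle-t\,\langle m-p,\,x_{t+1}-p\rangle\ge0. \tag{7}$$

Indeed, the first inner product on the right is nonnegative because $x_{t+1}$ maximizes $\langle\theta_t,\cdot\rangle$ over $\mathcal D$, and hence over its hull. The second is nonpositive by (6).

Lemma 2, applied to $Y=\{x-p:x\in\mathcal D\}$, now gives

$$k\,\|\bar x_k-p\|=\|\theta_0-u_k\|\le2\|\theta_0\|+C.$$

Together with $\|p-\mu\|\le\delta$, this proves (2) and completes the proof of Theorem 1. $\blacksquare$

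## B Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Square the second inequality in (2) using $(r+s)^2\le2r^2+2s^2$. Then substitute (3) and $g-b=g(1-\alpha)$. $\square$

*Proof of Proposition 1.* In place of Lemma 2, we use the elementary perceptron estimate of Novikoff [14]. By (7) and $\|y_t\|\le2R$, we have $\|u_{t+1}\|^2\le\|u_t\|^2+4R^2$. Thus $\|u_k\|\le\|\theta_0\|+2R\sqrt k$, and as in A.3,

$$\|\bar x_k-\mu\|\le\delta+\frac{2\|\theta_0\|}{k}+\frac{2R}{\sqrt k}.$$

Lemma 1 and Cauchy–Schwarz give $\delta\le\sqrt{\tfrac18+\tfrac12}\;\rho\le\tfrac45\rho$. The AM–GM inequality gives $2R/\sqrt k\le\rho/5+5R^2/(\rho k)$. Substituting these two bounds proves the proposition. $\square$
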